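# The Regret Exponent of Radial Kernel Regression from Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online regression with the squared loss and a radial kernel. The instances are bounded, and each is seen only through a few copies corrupted by additive zero-mean noise, drawn independently from a fixed distribution. Earlier $\sqrt T$ regret bounds either use a random, unbounded number of copies, or require Gaussian noise with known covariance. We determine the exponent of the minimax regret $R_T$, namely $\limsup \log R_T/\log T$, for every nonconstant radial kernel. If the kernel has order $\rho$ as an entire function, and the noise is the worst one with tails $\exp(-r^p)$, then for a constant number of copies the exponent is
$$\max\Big\{\frac12,\ 1-\frac{\max\{p,1\}}{2\rho}\Big\}.$$
One copy attains it when the noise distribution is known, and two copies when it is not, with bounds that do not depend on the dimension. For the Gaussian kernel and noise of bounded variance, the minimax regret is $T^{3/4+o(1)}$.

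## 1 Introduction

A learner that trains on noisy measurements, but is judged on the clean data, has to undo the noise. Measuring each example several times helps, and so does knowing the noise distribution. Both resources are costly, so we would like to know how much of each is needed to learn a nonlinear predictor.

Cesa-Bianchi, Shalev-Shwartz and Shamir [4] obtained $O(\sqrt T)$ regret for Gaussian and dot-product kernels from a variance bound alone, using a random and unbounded number of copies of each instance. They also asked for improved lower bounds for nonlinear kernels. In [5], they asked whether knowledge of the noise permits a fixed number of copies, and gave a positive answer for the Gaussian kernel with two copies. That result needs Gaussian noise whose covariance is known and small relative to the kernel width, and it applies to comparators satisfying an angle condition. Other radial kernels are replaced there by approximations.

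This paper answers the question of [5], at the level of the regret exponent, for all radial kernels and general noise. Throughout, the loss is the squared loss, the instances are bounded, and the noise is zero-mean, independent of the examples, and identically distributed across rounds. We compete with the whole norm ball of the original kernel, in three settings:

1. **Known distribution with light tails.** One copy gives regret $O(\sqrt T)$ under a single moment condition. For the Gaussian kernel, of any width, this covers every bounded noise distribution.
2. **Unknown distribution with light tails.** Two copies give regret $O(\sqrt T)$ given a bound on a moment of the same kind.
3. **General tails.** This is the main result. We find the minimax exponent as a function of the kernel, the tails and the number of copies. Once two copies are available, knowing the distribution does not change this worst-case exponent.

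For the Gaussian kernel and a constant number of copies, the outcome is as follows.

| Noise class | Minimax regret |
|---|---|
| tails $\exp(-r^p)$, $p>2$ | $\Theta(\sqrt T)$ |
| tails $\exp(-r^p)$, $1\le p\le2$ | $T^{1-p/4+o(1)}$ |
| $p\le 1$, or only a variance bound | $T^{3/4+o(1)}$ |

So no fixed number of copies matches the guarantee of [4], even with complete knowledge of the noise. We also show that the kernel approximation in [5] cannot be avoided. For the kernel of its case study, with Gaussian noise and a constant number of copies, the exponent is $1$.

Our assumptions are not uniformly weaker than the earlier ones: [4] lets the noise distribution change between rounds, and the kernel result of [5] allows unbounded instances. We study regret only, and make no claims about running time.

## 2 Framework and Notation

By a *radial kernel* we mean one of Schoenberg's form [16],
$$k(\mathbf x,\mathbf x')=\kappa(\|\mathbf x-\mathbf x'\|),\qquad \kappa(r)=\int e^{-v^2r^2/2}\,\mu(dv),$$
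where $\mu$ is a probability measure on $[0,\infty)$ not concentrated at $0$. Up to normalization, these are all the nonconstant continuous radial functions that are positive definite in every dimension. Define
$$K(r)=\int e^{v^2r^2/2}\,\mu(dv),\qquad \rho=\limsup_{r\to\infty}\frac{\log\log K(r)}{\log r}\in[2,\infty].$$
When $\kappa$ is entire, $K(r)=\kappa(ir)$ and $\rho$ is the order of $\kappa$. Otherwise $\rho=\infty$. We call $\rho$ the *order of the kernel*. The Gaussian kernel $\exp(-r^2/s^2)$ has $K(r)=\exp(r^2/s^2)$ and $\rho=2$. The kernels $e^{-r/s}$ and $(1+r^2/d)^{-1}$ have $\rho=\infty$. A density $\mu\propto\exp(-v^{2\rho/(\rho-2)})$ gives any intermediate order.

Let $\nu$ be the law of $\omega=v\mathbf g$, where $v\sim\mu$ and $\mathbf g\sim\mathcal N(0,I_d)$ are independent. We use the Fourier feature mapping $\Psi(\mathbf x)(\omega)=e^{i\langle\omega,\mathbf x\rangle}$, as in [14]. It takes values in the complex space $L^2(\nu)$, equipped with the real inner product $\mathrm{Re}\int\bar a b\,d\nu$. The functions $\langle\mathbf w,\Psi(\cdot)\rangle$ with $\|\mathbf w\|\le B_w$ form the ball of radius $B_w$ in the reproducing kernel Hilbert space (RKHS) of $k$.

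The horizon $T$ is known. In round $t$ the learner commits to a predictor $f_t$. The adversary, who may use the entire past, selects $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le B_x$, a target $y_t$, and the law of a noisy target $\tilde y_t$ with mean $y_t$ and second moment at most $B_y^2$. The learner sees $\tilde y_t$ and $m$ copies $\mathbf x_t+\mathbf n_{t,1},\dots,\mathbf x_t+\mathbf n_{t,m}$. The noise vectors are drawn from a distribution $P$, independently of one another, of $\tilde y_t$, and of everything chosen earlier. We write $\mathbb E_t$ for expectation over the noise of round $t$ given all that precedes it. The regret is
$$\mathbb E\Big[\sum_{t=1}^T(f_t(\mathbf x_t)-y_t)^2-\min_{\|\mathbf w\|\le B_w}\sum_{t=1}^T(\langle\mathbf w,\Psi(\mathbf x_t)\rangle-y_t)^2\Big].$$
Our algorithms predict from the RKHS ball, while our lower bounds allow arbitrary $f_t$.

Fix $\sigma>0$. For $p>0$, let $\mathcal P_p$ be the set of zero-mean distributions with $\mathbb E\exp((\|\mathbf n\|/\sigma)^p)\le2$. Let $\mathcal P_0$ be the set of zero-mean distributions with $\mathbb E\|\mathbf n\|^2\le\sigma^2$. The two minimax regrets are
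$$R_T^{\rm known}=\sup_{P\in\mathcal P_p}\ \inf_{\rm learner}\ \sup_{\rm adversary}\text{regret},\qquad R_T^{\rm unknown}=\inf_{\rm learner}\ \sup_{P\in\mathcal P_p}\ \sup_{\rm adversary}\text{regret}.$$
The first is at most the second.

Finally, put $\bar\nu=(\nu+\nu*\nu)/2$, and let $\|\cdot\|_*$ be the norm of $L^2(\bar\nu)$. For every $\mathbf a\in\mathbb R^d$,
$$\int e^{\langle\xi,\mathbf a\rangle}\,\bar\nu(d\xi)\le K(\|\mathbf a\|)^2.\tag{1}$$
Given a frequency $\xi$, we write $u_t=\langle\xi,\mathbf x_t\rangle$ and $z=\langle\xi,\mathbf n\rangle$. The projections of the first two copies on $\xi$ are $\tilde u_t$ and $\tilde u_t'$. We set
$$M(\zeta)=\mathbb Ee^{\zeta z},\qquad \Lambda(c)=\mathbb E\,K\big(c(B_x+\|\mathbf n\|)\big)^2,\qquad |f|_r=\max_{\zeta\in\mathbb C,\,|\zeta|\le r}|f(\zeta)|.$$

## 3 Overview of Techniques

This section describes the ideas and their origins. Sections 4–6 state the results, and the appendices prove them.

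As in [4, 5], we run online gradient descent [18] on estimated gradients. In Fourier features, the gradient of the squared loss is a linear combination of plane waves $e^{i\langle\xi,\mathbf x_t\rangle}$. It therefore suffices to estimate $e^{iu}$ from $u+z$, one frequency at a time. This problem is one-dimensional, and Eq. (1) integrates its solution over $\xi$ with no dependence on $d$.

### 3.1 Dividing by a Function with Zeros

The standard deconvolution estimate is $e^{i\tilde u}/M(i)$. It is unusable where $M(i)$ vanishes, which is why errors-in-variables regression usually assumes a lower bound on the characteristic function [6]. We integrate instead over a circle in the complex plane, and remove the zeros of $M$ with a Blaschke product. The resulting estimate is unbiased, and its size is controlled by an *upper* bound on $M$, that is, by the tails of the noise.

Division of entire functions is the classical way to solve convolution equations [12]. Stefanski [17] estimated entire functions without bias under Gaussian noise. Belomestny and Goldenshluger [1] moved the contour to deconvolve noise with structured zeros. What we need in addition is a variance bound that holds whatever the zeros are.

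When $P$ is unknown, two copies determine $M'/M$. This is Kotlarski's identity [9], used for estimation in [11, 15]. We prove that $M$ can be recovered from it at rate $t^{-1/2}$ on a whole disc, for adversarial instances and with no assumption on zeros.

### 3.2 Extrapolating from a Wider Kernel

With heavier tails, only low frequencies are cheap to estimate. We therefore estimate the waves of much wider kernels, and extrapolate to the true width with a polynomial of degree $D$. Raising $D$ reduces the bias and amplifies the variance.

Extrapolation of a Fourier transform from near the origin was used for density deconvolution by Meister [13], and for unknown noise in [7]. The closest work is that of Capitao-Miniconi, Gassiat and Lehéricy [3]. They use two measurements of i.i.d. signals and a degree of order $\log T/\log\log T$, and obtain logarithmic minimax rates in fixed dimension. Such rates are insensitive to the constant in front of the degree. Here that constant determines the exponent of the regret, and we identify it.

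### 3.3 Decoy Examples

For the lower bound, half of the examples are decoys with random labels. In one scenario the decoys lie on top of the informative examples and halve the regression function. In the other they lie at zeros of the regression function and have no effect on it. The two decoy distributions have many equal moments, as in the moment-matching method [10], so suitable noise makes them indistinguishable. We construct that noise from a product of sinc functions, following Ingham [8].

## 4 Setting 1: Known Distribution with Light Tails

A *wave estimator with parameters* $(S,\delta_t)$ is a sequence of functions $Z_t(\xi)$, computed from the copies of $\mathbf x_1,\dots,\mathbf x_t$, such that against every adversary
$$\mathbb E\|Z_t\|_*^2\le S^2,\qquad \mathbb E\big\|\mathbb E_tZ_t-e^{iu_t}\big\|_*\le\delta_t .$$
All of our upper bounds use the following algorithm.

> **Algorithm 1** (Gradient descent with a wave estimator)
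>
> Parameter: $\eta$. Start from $\mathbf w_1=0$. For $t=1,\dots,T$:
>
> 1. Predict with $f_t=\langle\mathbf w_t,\Psi(\cdot)\rangle$, observe the noisy data, and compute $Z_t$. (Use $0$ if $\|Z_t\|_*=\infty$.)
> 2. Let $\mathbf w_t^\sharp(\omega)=\frac12\big(\overline{\mathbf w_t(\omega)}+\mathbf w_t(-\omega)\big)$.
> 3. Let $\tilde\nabla_t(\omega)=2\int\mathbf w_t^\sharp(\omega')Z_t(\omega+\omega')\,\nu(d\omega')-2\tilde y_tZ_t(\omega)$.
> 4. Let $\mathbf w_{t+1}$ be the projection of $\mathbf w_t-\eta\tilde\nabla_t$ on the ball of radius $B_w$.

**Lemma 1.** *Given a wave estimator with parameters $(S,\delta_t)$, Algorithm 1 with $\eta=B_w/\big(2\sqrt2(B_w+B_y)S\sqrt T\big)$ has regret at most*
$$6B_w(B_w+B_y)\Big(S\sqrt T+\sum_{t=1}^T\delta_t\Big).$$

To construct $Z_t$, let $f$ be holomorphic near the disc $|\zeta|\le2$, with $f(0)=1$. Let $a_1,a_2,\dots$ be its finitely many zeros in the open disc, counted with multiplicity. Define
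$$Q(\zeta)=\prod_j\frac{2(\zeta-a_j)}{4-\bar a_j\zeta},\qquad U=\frac fQ,\qquad \Phi_f(u)=\frac1{2\pi i\,U(i)}\oint_{|\zeta|=2}\frac{e^{\zeta u}}{Q(\zeta)(\zeta-i)}\,d\zeta .$$

**Lemma 2.** *Let $z$ be a real random variable with $\mathbb Ee^{3|z|}<\infty$ and moment generating function $M$. For every real $u$,*
$$|\Phi_f(u)|\le2|f|_2^2\,e^{2|u|},\qquad \big|\mathbb E\Phi_f(u+z)-e^{iu}\big|\le2|f|_2^2\,e^{2|u|}\,|f-M|_2 .$$

In particular, $\Phi_M(\tilde u_t)$ is an unbiased estimate of $e^{iu_t}$.

**Theorem 1.** *Suppose that $P$ is known and $\Lambda(12)<\infty$. Then $Z_t=\Phi_M(\tilde u_t)$ is a wave estimator with $S=4\sqrt{\Lambda(12)}$ and $\delta_t=0$. Hence one copy per instance gives regret at most*
$$24B_w(B_w+B_y)\sqrt{\Lambda(12)\,T}.$$

The condition holds for all bounded noise if $\kappa$ is entire, and uniformly over $\mathcal P_p$ if $p>\rho$. The noise need not have a density.

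## 5 Setting 2: Unknown Distribution with Light Tails

Since the second copy has independent zero-mean noise,
$$\mathbb E_t\,e^{\zeta\tilde u_t}=e^{\zeta u_t}M(\zeta),\qquad \mathbb E_t\,(\tilde u_t-\tilde u_t')e^{\zeta\tilde u_t}=e^{\zeta u_t}M'(\zeta).\tag{2}$$
The adversary contributes the same factor to both expressions. This suggests fitting $M$ by the following convex criterion.

> **Algorithm 2** (Wave estimator from two copies)
>
> Set $Z_1=0$. For $t\ge2$ and each $\xi$:
>
> 1. Let $\hat F(\zeta)$ and $\hat H(\zeta)$ be the averages over $j<t$ of $e^{\zeta\tilde u_j}$ and $(\tilde u_j-\tilde u_j')e^{\zeta\tilde u_j}$.
> 2. Let $\varepsilon=(t-1)^{-1/2}$ and $J(f)=|\hat Ff'-\hat Hf|_8+\varepsilon|f|_9$.
> 3. In a fixed enumeration of the polynomials over $\mathbb Q(i)$ with $f(0)=1$, let $\hat M$ be the first with $J(\hat M)\le2\inf J$.
> 4. Return $Z_t(\xi)=\Phi_{\hat M}(\tilde u_t)$.

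Step 3 is well defined because $J\ge\varepsilon$ on these polynomials.

**Theorem 2.** *There is an absolute constant $C_0\ge12$ with the following property. Suppose that $P$ is unknown and zero-mean, and that a finite bound $\bar\Lambda\ge\Lambda(C_0)$ is known. Then Algorithm 2 is a wave estimator with $S=C_0\sqrt{\bar\Lambda}$ and $\delta_t=C_0\sqrt{\bar\Lambda/t}$. Hence two copies per instance give regret at most*
$$18C_0B_w(B_w+B_y)\sqrt{\bar\Lambda\,T}.$$

## 6 Setting 3: General Tails

We now drop the moment condition, and allow the number of copies to grow. The additional tool is the following lemma.

**Lemma 3.** *Let $b,D\ge1$ be integers. Suppose that for each $\lambda\in[0,1/b]$ we have estimates $Z_t^\lambda$ of $e^{i\lambda u_t}$ with parameters $(S,\delta_t)$. Then a linear combination of them is a wave estimator with parameters*
$$\Big((2eb)^DS,\quad(2eb)^D\delta_t+\sqrt2\inf_{r>0}r^{-D}K(2rB_x)\Big).$$

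**Theorem 3.** *Fix $d\ge1$, positive $B_x,B_y,B_w,\sigma$, a radial kernel of order $\rho\in[2,\infty]$, and $p\in[0,\infty)$. Let $m=(\log T)^{\gamma+o(1)}$ with $0\le\gamma<1$. Then*
$$\limsup_{T\to\infty}\frac{\log R_T^{\rm known}}{\log T}=\max\Big\{\frac12,\ 1-\frac{\max\{p,1\}}{2(1-\gamma)\rho}\Big\}.$$
*If $m\ge2$, the same formula holds for $R_T^{\rm unknown}$. The upper bounds are uniform in $d$. For the Gaussian kernel, the limit superior is a limit.*

A constant number of copies is the case $\gamma=0$. For the Gaussian kernel with only a variance bound, the exponent is $1/2$ precisely when $\gamma\ge1/2$. So, to the precision of the theorem, $\sqrt{\log T}$ copies are necessary and sufficient for regret $T^{1/2+o(1)}$.

When $\rho=\infty$ the exponent is $1$, but the regret is still $o(T)$. To see this, condition $\mu$ on a bounded interval of mass at least $1-\epsilon$. The new kernel has order $2$, and its RKHS ball approximates the original one uniformly to within $B_w\sqrt\epsilon$. Theorem 3 then gives regret $o(T)+O(\sqrt\epsilon\,T)$ for every small $\epsilon$.

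### 6.1 Lower Bounds for a Single Noise Distribution

The hard noise distributions do not depend on $T$ or on the kernel. For $p>1$, call a symmetric density $g$ on $\mathbb R$ *$p$-flat* if it extends to an entire function and there is $\theta>0$ with the following property. For each $B$ there is $C$ such that
$$|g(v-\zeta)|\le Ce^{C|\zeta|^p-5\theta|v|^p},\qquad g(v-x)\ge C^{-1}e^{-8\theta|v|^p}\tag{3}$$
for all $v\in\mathbb R$, $\zeta\in\mathbb C$ and $x\in[-B,B]$. Rescaling preserves flatness. A Gaussian density, written as a multiple of $e^{-6\theta v^2}$, is $2$-flat. Lemma 5 constructs a $p$-flat density for every $p>1$.

**Theorem 4.** *Let the kernel and $m$ be as in Theorem 3. Suppose that the first coordinate of the noise has a $p$-flat density and is independent of the other coordinates. Let $R_T$ be the minimax regret for this known noise distribution. Then $R_T\ge c\,e^{-Cm}\sqrt T$ for some constants $c,C>0$ and all large $T$, and*
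$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge1-\frac p{2(1-\gamma)\rho}.$$
*For the Gaussian kernel this holds with $\liminf$. Both bounds hold even for i.i.d. examples whose targets are observed exactly and whose regression function lies in the RKHS ball.*

Together with Theorems 1 and 2, this gives the rate $\Theta(\sqrt T)$ for $p>\rho$ and constant $m$.

It also settles the exponent for the noise $\mathcal N(0,s^2I_d)$, $s>0$, which lies in $\mathcal P_2$ for $\sigma=2s\sqrt d$. With bounded instances and a constant number of copies, the exponent is exactly $1-1/\rho$, at every noise level. Thus the Gaussian kernel lies on the boundary of what can be learned with regret $T^{1/2+o(1)}$ under this noise. For the kernel $(1+\|\mathbf x-\mathbf x'\|^2/d)^{-1}$ studied in [5], no bound $O(T^{1-\epsilon})$ against the full RKHS ball is possible.

## A Proof of Lemma 1

Since $\nu$ is symmetric, $f_t(\mathbf x)=\int\mathbf w_t^\sharp(\omega')e^{i\langle\omega',\mathbf x\rangle}\nu(d\omega')$ and $\|\mathbf w_t^\sharp\|\le B_w$. So the true gradient $\nabla_t=2(f_t(\mathbf x_t)-y_t)\Psi(\mathbf x_t)$ is given by step 3 of Algorithm 1, with $(e^{iu_t},y_t)$ in place of $(Z_t,\tilde y_t)$. By Cauchy–Schwarz,
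$$\|\tilde\nabla_t\|\le2B_w\|Z_t\|_{L^2(\nu*\nu)}+2|\tilde y_t|\,\|Z_t\|_{L^2(\nu)}\le2\sqrt2(B_w+|\tilde y_t|)\|Z_t\|_* .$$
Put $c=2\sqrt2(B_w+B_y)$. As $\tilde y_t$ and $Z_t$ are conditionally independent, $\mathbb E\|\tilde\nabla_t\|^2\le c^2S^2$. The same computation applied to $\mathbb E_tZ_t-e^{iu_t}$ gives $\mathbb E\|\mathbb E_t\tilde\nabla_t-\nabla_t\|\le c\,\delta_t$.

By convexity, the regret is at most $\mathbb E\sup_{\|\mathbf w\|\le B_w}\sum_t\langle\nabla_t,\mathbf w_t-\mathbf w\rangle$. Write
$$\nabla_t=\tilde\nabla_t+(\mathbb E_t\tilde\nabla_t-\tilde\nabla_t)+(\nabla_t-\mathbb E_t\tilde\nabla_t).$$
For the first term, the pathwise bound of [18] is
$$\sum_t\langle\tilde\nabla_t,\mathbf w_t-\mathbf w\rangle\le \frac{B_w^2}{2\eta}+\frac\eta2\sum_t\|\tilde\nabla_t\|^2,$$
and the right side has expectation at most $B_wcS\sqrt T$. The second term is a martingale difference. Its inner product with $\mathbf w_t$ has mean zero, and its sum has expected norm at most $cS\sqrt T$. It therefore contributes at most $B_wcS\sqrt T$. The third term contributes at most $2B_wc\sum_t\delta_t$. The lemma follows since $4\sqrt2<6$. ∎

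## B Proofs of Lemma 2 and Theorem 1

### B.1 An Auxiliary Lemma

Parts (a) and (b) below are classical consequences of Harnack's inequality. Part (c) is the stability estimate used for unknown noise.

**Lemma 4.** *Let $f$ and $h$ be holomorphic near the disc $|\zeta|\le r$, with $f(0)=1$ and $|f|_r\le L$. Write $f=QU$, where $Q$ is the Blaschke product of this disc formed from the zeros of $f$ in its interior.*

*(a) $|U(\zeta)|\ge L^{-2}$ for $|\zeta|\le r/2$.*

*(b) $|h|_{r/2}\le L^2|fh|_r$.*

*(c) If $r=8$ and $h(0)=0$, then $|h|_2\le4L^{114}\,|h'f-hf'|_4$.*

**Proof.** On the boundary circle $|Q|=1$, so $|U|\le L$ in the disc. Also $|U(0)|\ge1$, and $U$ has no interior zeros. Thus $\log(L/|U|)$ is nonnegative and harmonic, with value at most $\log L$ at the origin. By Harnack's inequality it is at most $3\log L$ for $|\zeta|\le r/2$. This is (a). The maximum principle gives $|Uh|_r=|fh|_r$, and (b) follows.

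For (c), let $\psi(\vartheta)\ge0$ be the supremum of $\log(L/|f|)$ on the segment from $0$ to $4e^{i\vartheta}$. We claim that the average of $\psi$ over $\vartheta$ is at most $19\log L$.

Rescale to the unit disc, so that the segments have length $1/2$. Consider one factor $Q_a(\zeta)=(\zeta-a)/(1-\bar a\zeta)$ of $Q$.

- If $|a|\ge3/4$, then on every segment
$$|Q_a|^{-2}=1+\frac{(1-|a|^2)(1-|\zeta|^2)}{|\zeta-a|^2}\le1+32(1-|a|).$$
Hence $\log(1/|Q_a|)\le16\log(1/|a|)$.
- If $|a|<3/4$, then $|Q_a|\ge\frac12|a|\,|\sin(\vartheta-\arg a)|$ on the segment of angle $\vartheta$. The average of $\log(1/|\sin|)$ is $\log2$. So the supremum of $\log(1/|Q_a|)$ on the segment has average at most $\log(1/|a|)+2\log2\le6\log(1/|a|)$.

Summing over the zeros, $\sum_a\log(1/|a|)=\log|U(0)|\le\log L$. Adding the bound $3\log L$ for $\log(L/|U|)$ proves the claim.

Return to the original scale, and put $W=h'f-hf'$. Along every segment free of zeros, $h(\zeta)=f(\zeta)\int_0^\zeta W/f^2$. Since $L\ge1$, this gives $|h(4e^{i\vartheta})|\le4|W|_4e^{2\psi(\vartheta)}$ for almost all $\vartheta$. The function $\log|h|$ is subharmonic, and the Poisson kernel of the disc of radius $4$ is at most $3$ at points with $|\zeta|\le2$. At such points,
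$$\log|h(\zeta)|\le\log(4|W|_4)+6\cdot19\log L.\qquad∎$$

### B.2 Proof of Lemma 2

The contour has length $4\pi$, and on it $|Q|=1$ and $|\zeta-i|\ge1$. Lemma 4(a) gives $|U(i)|\ge|f|_2^{-2}$. This proves the first inequality.

By Fubini's theorem, $\mathbb E\Phi_f(u+z)$ is the integral defining $\Phi_f(u)$ with an extra factor $M(\zeta)$. Split $M=f+(M-f)$. As $f/Q=U$, Cauchy's formula shows that $f$ contributes
$$\frac1{2\pi i\,U(i)}\oint\frac{U(\zeta)e^{\zeta u}}{\zeta-i}\,d\zeta=e^{iu}.$$
The contribution of $M-f$ is bounded as in the first inequality. ∎

### B.3 Proof of Theorem 1

By Eq. (1), $\mathbb Ee^{12|z|}<\infty$ for $\bar\nu$-almost every $\xi$. For these $\xi$, Lemma 2 gives $\mathbb E_tZ_t=e^{iu_t}$. Since $|M|_2\le\mathbb Ee^{2|z|}$, Jensen's inequality gives
$$\mathbb E_t|Z_t|^2\le4\big(\mathbb Ee^{2|z|}\big)^4e^{4|u_t|}\,\mathbb Ee^{4|z|}\le4e^{4|u_t|}\,\mathbb Ee^{12|z|}.$$
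Bound $e^{4|u_t|+12|z|}$ by the sum of the four terms $e^{\langle\xi,\pm4\mathbf x_t\pm12\mathbf n\rangle}$, and apply Eq. (1). This yields $\mathbb E\|Z_t\|_*^2\le16\Lambda(12)$. Lemma 1 gives the regret bound. ∎

## C Proof of Theorem 2

Fix $t\ge2$ and a frequency with $\mathbb Ee^{10|z|}<\infty$, which holds for almost every $\xi$. Define
$$A(\zeta)=\frac1{t-1}\sum_{j<t}e^{\zeta u_j},\qquad \Delta=\max\big\{|\hat F-AM|_8,\ |\hat H-AM'|_8\big\},$$
and let $L=|M|_9$ and $\Gamma=1+2\Delta/\varepsilon$.

**A pathwise bound.** We use Cauchy's estimate $|f'|_8\le|f|_9$. From
$$\hat FM'-\hat HM=(\hat F-AM)M'-(\hat H-AM')M$$
we get $J(M)\le(2\Delta+\varepsilon)L=\varepsilon\Gamma L$. The admissible polynomials approximate $M$ uniformly on the disc of radius $9$. Therefore $J(\hat M)\le2\varepsilon\Gamma L$, and in particular $|\hat M|_9\le2\Gamma L$.

Let $W=\hat M'M-\hat MM'$. Replacing $AM$ and $AM'$ by $\hat F$ and $\hat H$ gives
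$$|AW|_8\le J(\hat M)+2\Delta|\hat M|_9\le2\varepsilon\Gamma^2L.$$
Apply Lemma 4(b) with $f=A$ and $h=W$, and then Lemma 4(c) with $f=M$ and $h=\hat M-M$. The result is
$$|\hat M-M|_2\le8\varepsilon\,\Gamma^2L^{115}|A|_8^2 .$$
The polynomial $\hat M$ depends only on earlier rounds. So Lemma 2 gives
$$|Z_t|\le8\Gamma^2L^2e^{2|\tilde u_t|},\qquad|\mathbb E_tZ_t-e^{iu_t}|\le64\,\varepsilon\,\Gamma^4L^{117}|A|_8^2\,e^{2|u_t|}.\tag{4}$$

**Moments.** Call a nonnegative random function $Y(\xi)$ *tame* if for each $q\ge2$ there is an absolute constant $C_q$ with $\mathbb E\int Y^qd\bar\nu\le C_q\Lambda(C_q)$. The function $\Lambda$ is nondecreasing and at least $1$, and $(YY')^q\le Y^{2q}+Y'^{2q}$. Hence sums and products of a fixed number of tame functions are tame.

Let $z_j,z_j'$ be the projected noise of the two copies in round $j$. By Eq. (1), the functions $e^{|u_j|}$, $e^{|z_j|}$ and $e^{|z_j'|}$ are tame. By Jensen's inequality, so are $L\le\mathbb Ee^{9|z|}$ and $|A|_8\le\frac1{t-1}\sum_{j<t}e^{8|u_j|}$.

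It remains to treat $\Gamma$. Fix $|\zeta|=9$. By Eq. (2), both $(\hat F-AM)(\zeta)$ and $(\hat H-AM')(\zeta)$ are averages of $t-1$ martingale differences. Before centering, the $j$-th term is at most $Y_j=e^{10(|u_j|+|z_j|+|z_j'|)}$ in modulus.

Burkholder's inequality [2] states that $\mathbb E|\sum X_j|^q\le c_q\mathbb E(\sum|X_j|^2)^{q/2}$ for martingale differences $X_j$ and $q\ge2$. With Jensen's inequality, it bounds the $q$-th moment of either average by
$$c_q'\,\varepsilon^q\,\frac1{t-1}\sum_{j<t}\mathbb EY_j^q .$$
By Cauchy's formula, $|f|_8$ is at most $9$ times the mean of $|f|$ on the circle of radius $9$. Thus $\Delta/\varepsilon$ is tame, and so is $\Gamma$.

Eq. (4) now shows that $|Z_t|$ and $|\mathbb E_tZ_t-e^{iu_t}|/\varepsilon$ are tame. Taking $q=2$ gives the stated parameters for a large enough $C_0$. In round $1$ the bias is $1$. The regret bound follows from Lemma 1 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. ∎

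## D Proof of the Upper Bound in Theorem 3

### D.1 Proof of Lemma 3

Let $N=Db$. Write the Taylor polynomial of $\zeta^N$ at $1$ as
$$\sum_{j<D}\binom Nj(\zeta-1)^j=\sum_{j<D}c_j\zeta^j .$$
Then $\sum_j|c_j|\le2^D\sum_{j\le D}\binom Nj\le(2eb)^D$.

For $\zeta=e^{iu/N}$, the segment from $1$ to $\zeta$ lies in the closed unit disc. The integral form of the remainder therefore gives
$$\Big|e^{iu}-\sum_{j<D}c_je^{iju/N}\Big|\le\binom ND|\zeta-1|^D\le\frac{|u|^D}{D!}\le r^{-D}e^{r|u|}$$
for every $r>0$. By Eq. (1), $\|e^{r|u_t|}\|_*\le\sqrt2K(2rB_x)$. Take $Z_t=\sum_{j<D}c_jZ_t^{j/N}$ and use the triangle inequality. ∎

### D.2 Choice of Parameters

For $\rho=\infty$ the trivial bound $O(T)$ suffices. Otherwise fix $\rho<\rho_1<\rho_2$, so that $K(r)\le C\exp(r^{\rho_1})$ for all $r\ge0$. Put $\tau=\log T$ and $\bar p=\max\{p,1\}$, and define
$$a=\frac{\bar p}{2(1-\gamma)},\qquad\beta=\max\Big\{0,\frac{1-\gamma}{\bar p}-\frac1{\rho_2}\Big\},\qquad b=\lceil\tau^\beta\rceil,\qquad D=\Big\lceil\frac{a\tau}{\log\tau}\Big\rceil.$$
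The next two subsections construct, for all $\lambda\le1/b$, estimates of $e^{i\lambda u_t}$ with
$$S=T^{o(1)},\qquad\delta_t=T^{o(1)}/\sqrt t.\tag{5}$$
For $p>1$ this is done after a modification of the noise that changes the regret by $O(1)$. All $o(1)$ terms are uniform in $d$, $P$, $\lambda$ and $t$.

Given Eq. (5), apply Lemma 3 with $r=D^{1/\rho_1}$. We have
$$(2eb)^D=T^{a\beta+o(1)},\qquad r^{-D}K(2rB_x)\le D^{-D/\rho_1}e^{O(D)}=T^{-a/\rho_1+o(1)}.$$
By Lemma 1 the regret is at most $T^{1/2+a\beta+o(1)}+T^{1-a/\rho_1+o(1)}$. Since $\frac12+a\beta=\max\{\frac12,1-a/\rho_2\}$, letting $\rho_2\downarrow\rho$ proves the upper bound.

### D.3 The Case $p>1$

If $P$ is known, average all $m'=m$ copies. If it is unknown, form two averages from disjoint groups of $m'=\lfloor m/2\rfloor$ copies. By convexity and independence, the averaged noise $\bar{\mathbf n}$ satisfies $\mathbb E\exp(m'\|\bar{\mathbf n}\|^p/\sigma^p)\le2^{m'}$. Let
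$$R=\sigma(\log2+2\tau/m')^{1/p}=\tau^{(1-\gamma)/p+o(1)}.$$
By Markov's inequality, $\|\bar{\mathbf n}\|>R$ has probability at most $T^{-2}$. Using independent randomization, enlarge this event to an event $\mathcal E$ of probability exactly $T^{-2}$.

Define $\mathbf n^\circ=\bar{\mathbf n}$ outside $\mathcal E$, and $\mathbf n^\circ=\mathbb E[\bar{\mathbf n}\mid\mathcal E]$ on $\mathcal E$. Then $\mathbf n^\circ$ has mean zero, and its law is known whenever $P$ is. Moreover $\|\mathbf n^\circ\|\le R$ always, because Jensen's inequality gives
$$\exp\big(m'\|\mathbb E[\bar{\mathbf n}\mid\mathcal E]\|^p/\sigma^p\big)\le2^{m'}T^2=\exp(m'R^p/\sigma^p).$$

Run the learner designed for the noise $\mathbf n^\circ$ on the actual averages. Compare this with the run, against the same adversary, in which it receives $\mathbf n^\circ$ instead. The two runs coincide with probability at least $1-2/T$. In both, every loss lies in $[0,(B_w+B_y)^2]$. So their expected regrets differ by $O(1)$, and we may assume that the noise is bounded by $R$.

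Estimating $e^{i\lambda u_t}$ is the same as estimating waves for the kernel $\kappa(\lambda\,\cdot)$, whose growth function is $K(\lambda\,\cdot)$. (For $\lambda=0$, use the constant $1$.) For this kernel,
$$\Lambda(C_0)\le K\big(C_0(B_x+R)/b\big)^2\le\exp\big(\tau^{\rho_1/\rho_2+o(1)}\big)=T^{o(1)}.$$
Theorem 1 or Theorem 2 now gives Eq. (5).

### D.4 The Case $p\le1$

Here we use only that $\mathbb E\|\mathbf n\|^2\le\sigma_0^2$, for a constant $\sigma_0$ depending on $p$ and $\sigma$. Let $B=\max\{B_x,3\sigma_0\}$ and $h=1/(bm)$. Then $h\le1$ and $h\le\tau^{-1+1/\rho_2+o(1)}$. For $\|\mathbf a\|\le B$, Markov's inequality and Eq. (1), with $r=\tau^{1/\rho_1}$, give
$$\bar\nu\big(h|\langle\xi,\mathbf a\rangle|>\tfrac14\big)\le2K(rB)^2e^{-r/(4h)}\le\exp\big(O(\tau)-\tau^{1+1/\rho_1-1/\rho_2-o(1)}\big)\le T^{-2}$$
for large $T$.

Let $P'$ be any distribution with $P'(\|\mathbf a\|>B)\le1/9$. Call $\xi$ *good for* $P'$ if $P'(h|\langle\xi,\mathbf a\rangle|>1/4)\le2/9$. By Fubini's theorem and Markov's inequality, the frequencies that are not good have measure at most $9T^{-2}$. For good $\xi$ and $s\in[0,h]$,
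$$\mathrm{Re}\int e^{is\langle\xi,\mathbf a\rangle}P'(d\mathbf a)\ge\tfrac79\cos\tfrac14-\tfrac29>\tfrac12 .\tag{6}$$
This applies to $P$, by Chebyshev's inequality, and to the empirical distribution of $\mathbf x_1,\dots,\mathbf x_{t-1}$.

Let $\varphi(s)=\mathbb Ee^{isz}$. Given an estimate $\hat\varphi(s)$ from earlier rounds, let $\tilde\varphi(s)$ be its projection on the half-plane $\mathrm{Re}\,\zeta\ge1/2$. With $s=\lambda/m\le h$, define
$$Z_t^\lambda=\prod_{l=1}^m\frac{e^{is\langle\xi,\mathbf x_t+\mathbf n_{t,l}\rangle}}{\tilde\varphi(s)} .$$
Then $|Z_t^\lambda|\le2^m=T^{o(1)}$, and $\mathbb E_tZ_t^\lambda=e^{i\lambda u_t}(\varphi(s)/\tilde\varphi(s))^m$.

**Known noise.** Take $\hat\varphi=\varphi$. By Eq. (6), the bias vanishes at frequencies good for $P$. Hence we may take $\delta_t=3(2^m+1)/T$, which gives Eq. (5).

**Unknown noise.** In round $1$ take $\hat\varphi=1$. For $t\ge2$, let $A(s)$, $\hat F(s)$ and $\hat H(s)$ now denote the averages over $j<t$ of $e^{isu_j}$, $e^{is\tilde u_j}$ and $i(\tilde u_j-\tilde u_j')e^{is\tilde u_j}$. Put $F=A\varphi$, $H=A\varphi'$ and $\varsigma^2=\mathbb Ez^2$. As in Eq. (2), $\hat F-F$ and $\hat H-H$ are averages of martingale differences, so
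$$\mathbb E|\hat F-F|^2\le\frac1{t-1},\qquad\mathbb E|\hat H-H|^2\le\frac{2\varsigma^2}{t-1}.$$
Let $\hat\ell=\hat H/\hat F$ where $|\hat F|\ge1/8$, and $\hat\ell=0$ elsewhere. Define $\hat\varphi(s)=\exp\int_0^s\hat\ell$.

Suppose that $\xi$ is good for both $P$ and the empirical distribution. On $[0,h]$ we then have $|F|\ge1/4$, $|H|\le\varsigma$ and $\varphi(s)=\exp\int_0^sH/F$. Furthermore,
$$|\hat\ell-H/F|\le8|\hat H-H|+32\varsigma|\hat F-F|.$$
Where $|\hat F|\ge1/8$, this follows by subtracting the fractions. Elsewhere it holds because $|\hat F-F|\ge1/8$ and $|H/F|\le4\varsigma$.

For any $\xi$, let $\Delta$ be the integral of the right side over $[0,h]$. Then $\mathbb E\Delta^2\le44^2\varsigma^2/(t-1)$.

At a frequency good for both distributions, the bias is at most $m2^{m+1}\Delta$. Indeed, if $\Delta\le1$, then $|\tilde\varphi-\varphi|\le|\hat\varphi-\varphi|\le e^\Delta-1\le2\Delta$, and $|(\varphi/\tilde\varphi)^m-1|\le m2^m|\tilde\varphi-\varphi|$. If $\Delta>1$, the trivial bound $2^m+1$ suffices.

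The remaining frequencies have measure at most $18T^{-2}$, and $\int\varsigma^2d\bar\nu\le2\sigma_0^2\int v^2d\mu<\infty$. Thus we may take $\delta_t=O\big(m2^m(t^{-1/2}+T^{-1})\big)$, which gives Eq. (5). ∎

## E Proofs of the Lower Bounds

### E.1 Auxiliary Lemmas

Write $\operatorname{sinc}w=(\sin w)/w$.

**Lemma 5.** *A $p$-flat density exists for every $p>1$.*

**Proof.** For $p=2$ take a Gaussian. Otherwise choose an integer $l\ge1$ with $\lambda=p/l\in(1,2)$, and define the even entire function
$$G(w)=\prod_{j\ge1}\operatorname{sinc}(j^{-1/\lambda}w).$$
We have $|\operatorname{sinc}w|\le\cosh(\mathrm{Im}\,w)\min\{1,1/|w|\}$. Since $1/\lambda<1<2/\lambda$, comparison with an integral gives
$$\sum_j\log\cosh(j^{-1/\lambda}y)\le\sum_j\min\{j^{-1/\lambda}|y|,\ j^{-2/\lambda}y^2\}\le C|y|^\lambda .$$
There are $\lfloor(|w|/e)^\lambda\rfloor$ indices with $j^{-1/\lambda}|w|\ge e$. Therefore
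$$|G(w)|\le\exp\big(1+C|\mathrm{Im}\,w|^\lambda-(|w|/e)^\lambda\big).$$

Let $g_0(\zeta)=G((c\zeta)^l)^2$. This function is even, is nonnegative on $\mathbb R$, and has $g_0(0)=1$. From $|\mathrm{Im}\,\zeta^l|\le l|\zeta|^{l-1}|\mathrm{Im}\,\zeta|$ and Young's inequality,
$$|g_0(x+iy)|\le C\exp(C|y|^p-c'|x|^p),$$
where $c'$ can be made arbitrarily large by increasing $c$ (and $C$).

Let $g$ be the convolution of $g_0$ with $e^{-6|\cdot|^p}$, normalized to be a density. It is symmetric and entire, and
$$g(v-\zeta)\ \propto\int g_0(x-\zeta)\,e^{-6|v-x|^p}dx .$$
For a constant $C_p$ depending only on $p$, we have $6|v-x|^p\ge5|v|^p-C_p|x|^p$. Also $|x-\mathrm{Re}\,\zeta|^p\ge2^{1-p}|x|^p-|\zeta|^p$. Choosing $2^{1-p}c'>C_p$ gives the first bound of Eq. (3), with $\theta=1$.

For the second bound, keep only the mass of $g_0$ on $[-1,1]$. For $|x|\le B$, this shows that $g(v-x)$ is at least a constant times $e^{-6(|v|+B+1)^p}$, and hence at least a constant times $e^{-8|v|^p}$. ∎

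Apart from a possible atom at $0$, the first coordinate $\omega_1$ of $\omega\sim\nu$ has a density $q$. As a mixture of centered Gaussian densities, $q$ is even, positive, and nonincreasing on $(0,\infty)$.

**Lemma 6.** *In the setting of Theorem 4, there are constants $c_1,C_1>0$ with the following property. Let $D\ge1$ be an integer, and let $h,V>0$ and $r\ge1$ satisfy*
$$Dh\le B_x,\qquad Vh\le\tfrac12,\qquad4T(Dh/r)^{4D}e^{C_1mr^p}\le1 .$$
*Then*
$$R_T\ge c_1T\,\frac{Vq(V)}D\Big(\frac{Vh}{18}\Big)^{2D}.$$

**Proof.** All instances will lie on the first coordinate axis, which we identify with $\mathbb R$. The other coordinates of the copies then carry no information. Let $x_j=(j-D)h$ for $j=0,\dots,2D$. Let $\pi_{\rm e}$ and $\pi_{\rm o}$ be the laws of $x_j$ when $j\sim\mathrm{Binomial}(2D,1/2)$ is conditioned to be even or odd, respectively.

*Step 1: a predictor vanishing at the odd points.* Put $\alpha=V/(D+1)$ and
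$$f_0(x)=\operatorname{sinc}(\alpha x)\prod_{j\text{ odd}}\sin(\alpha(x-x_j)).$$
Then $f_0(x)=\int_{-V}^V\phi(s)e^{isx}ds$ for some $\phi$. Since $|f_0(x)|\le|\operatorname{sinc}(\alpha x)|$, Plancherel's theorem gives $\int|\phi|^2\le1/(2\alpha)$.

Set $\mathbf w(\omega)=\overline{\phi(\omega_1)}/q(\omega_1)$ for $0<|\omega_1|\le V$, and $\mathbf w(\omega)=0$ otherwise. This element represents $f_0$ on the axis, and $\|\mathbf w\|^2\le1/(2\alpha q(V))$. Let $c_0=\frac12\min\{B_w,B_y\}$ and $f=c_0\sqrt{2\alpha q(V)}\,f_0$. Then $f$ and $2f$ belong to the RKHS ball, and $|2f|\le B_y$.

At an even point $x_{2l}$, every argument of a sine or sinc has modulus at most $2Vh\le1$. Moreover,
$$\prod_{j\text{ odd}}|2l-j|\ge l!\,(D-l)!\ge(D/2e)^D .$$
Using $|\sin s|\ge2|s|/\pi$ on $[-1,1]$ and $\alpha D\ge V/2$, we obtain $|f_0(x_{2l})|\ge\frac12(Vh/18)^D$. Writing $\|\cdot\|_{\rm e}$ for the norm of $L^2(\pi_{\rm e})$, it follows that
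$$\|f\|_{\rm e}^2\ge c_0^2\,\frac{Vq(V)}{4D}\Big(\frac{Vh}{18}\Big)^{2D}.\tag{7}$$

*Step 2: two scenarios.* The examples are i.i.d., with $\tilde y=y\in\{\pm B_y\}$. With probability $1/2$, we draw $x\sim\pi_{\rm e}$ and give $y$ conditional mean $2f(x)$. Otherwise the example is a decoy, whose target has an independent uniform sign. A decoy has $x\sim\pi_{\rm e}$ in scenario 1, and $x\sim\pi_{\rm o}$ in scenario 2. As $f$ vanishes at the odd points, the regression function is $f$ in scenario 1 and $2f$ in scenario 2.

*Step 3: the observations are close.* For $\mathbf v\in\mathbb R^m$, let $G_{\mathbf v}(x)=\prod_lg(v_l-x)$, where $g$ is the flat density. The $m$ copies of a decoy have density $g_{\rm e}(\mathbf v)=\int G_{\mathbf v}d\pi_{\rm e}$ or $g_{\rm o}(\mathbf v)=\int G_{\mathbf v}d\pi_{\rm o}$. Their difference is $2^{1-2D}$ times a finite difference of $G_{\mathbf v}$ of order $2D$ and step $h$. By Cauchy's estimate on circles of radius $r$,
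$$|g_{\rm e}-g_{\rm o}|\le2(h/2)^{2D}\sup_{|x|\le B_x}|G_{\mathbf v}^{(2D)}(x)|\le2(Dh/r)^{2D}\,|G_{\mathbf v}|_{B_x+r}.$$
Eq. (3) now gives
$$\int\frac{(g_{\rm e}-g_{\rm o})^2}{g_{\rm e}}\le4\Big(\frac{Dh}r\Big)^{4D}\Big(C^3e^{2C(B_x+r)^p}\int e^{-2\theta|v|^p}dv\Big)^m\le4\Big(\frac{Dh}r\Big)^{4D}e^{C_1mr^p}$$
for a suitable $C_1$. By hypothesis, this $\chi^2$ divergence is at most $1/T$. By convexity, the Kullback–Leibler divergence between the observations of one round in the two scenarios is at most $1/(2T)$. By Pinsker's inequality, the full observation sequences are within total variation distance $1/2$.

*Step 4: the regret.* Compare the learner with the regression function. In scenario $j\in\{1,2\}$, the regret is at least $\frac12\sum_t\mathbb E\|f_t-jf\|_{\rm e}^2$. Every function $f_t$ satisfies
$$\|f_t-f\|_{\rm e}^2+\|f_t-2f\|_{\rm e}^2\ge\tfrac12\|f\|_{\rm e}^2 .$$
By Step 3, the two runs can be coupled so that their predictors agree with probability at least $1/2$. So the two regrets sum to at least $T\|f\|_{\rm e}^2/8$. Eq. (7) completes the proof. ∎

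### E.2 Proof of Theorem 4

For the first bound, apply Lemma 6 with $D=V=r=1$ and $h=(4Te^{C_1m})^{-1/4}$. Its conditions hold for large $T$, and it gives $R_T\ge c\,e^{-C_1m/2}\sqrt T$.

For the second bound, fix $1<\rho_0<\rho$ and $a'>p/(2(1-\gamma))$, and let $\rho_0^*=\rho_0/(\rho_0-1)$. There are arbitrarily large $V$ with
$$q(V)\ge\exp(-V^{\rho_0^*}).\tag{8}$$
Otherwise Young's inequality would give $K(r)=\mathbb Ee^{r\omega_1}\le\exp(O(r^{\rho_0}))$, contradicting $\rho_0<\rho$.

For such a $V$, set $D=\lceil V^{\rho_0^*}\rceil$ and $h=B_x/D$. Then $Vh=\Theta(D^{-1/\rho_0})$, which tends to $0$. Choose $T$ with $D=\lceil a'\tau/(2\log\tau)\rceil$, where $\tau=\log T$. This is possible for every large $D$. Let
$$r=(D/m)^{1/p}=\tau^{(1-\gamma)/p+o(1)}.$$
By the choice of $a'$,
$$4T(Dh/r)^{4D}e^{C_1mr^p}=T\,e^{O(D)}r^{-4D}=T^{1-2a'(1-\gamma)/p+o(1)}\longrightarrow0 .$$
So Lemma 6 applies for large $V$, and gives
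$$R_T\ge T\,e^{-O(D)}D^{-2D/\rho_0}=T^{1-a'/\rho_0-o(1)}$$
along an infinite sequence of horizons. Now let $\rho_0\uparrow\rho$ and $a'\downarrow p/(2(1-\gamma))$.

For the Gaussian kernel, $q$ is a Gaussian density and $\rho_0^*>2$, so Eq. (8) holds for all large $V$. We may then start from any large $T$, define $D$ from it as above, and take $V=D^{1/\rho_0^*}$. This gives the claim with $\liminf$. ∎

### E.3 Proof of the Lower Bound in Theorem 3

Take $p'=p$ if $p>1$, and any $p'>1$ otherwise. Place a $p'$-flat density from Lemma 5 on the first coordinate axis. By the first bound of Eq. (3) and dominated convergence, a sufficiently contracted copy of this distribution belongs to $\mathcal P_p$, and it is still $p'$-flat.

Since $e^{Cm}=T^{o(1)}$, Theorem 4 shows that the exponent of $R_T^{\rm known}$ is at least
$$\max\Big\{\frac12,\ 1-\frac{p'}{2(1-\gamma)\rho}\Big\},$$
with $\liminf$ in the case of the Gaussian kernel. For $p\le1$, let $p'\downarrow1$. The bound passes to $R_T^{\rm unknown}\ge R_T^{\rm known}$. Together with Appendix D, this proves Theorem 3. ∎
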